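# On Polynomial Time Redistribution of VCG Payments for Heterogeneous Objects, and the Cost of Anonymity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the assignment of $p$ heterogeneous objects to $n>p$ agents with unit demand, when the VCG payments are to be returned to the agents. For $p=o(n)$, the known worst case optimal mechanism wastes only a $2^{-(1-o(1))n}$ fraction of these payments, but its definition involves exponentially many sub-markets. We ask what deterministic mechanisms can achieve in polynomial time when $n^{\delta}\le p\le n^{1-\delta}$, for a fixed $\delta>0$. We first prove an impossibility theorem for anonymous mechanisms. Every anonymous worst case optimal mechanism is #P-hard to compute. Under the Exponential Time Hypothesis, every anonymous polynomial time mechanism wastes an inverse polynomial fraction for infinitely many $n$. Our main result is that this barrier disappears without anonymity. We construct a deterministic, polynomial time, individually rational Groves mechanism that never runs a deficit and wastes at most a $2^{-(1-o(1))n}$ fraction at every bid profile. This exponent is asymptotically optimal, even for mechanisms with unlimited running time.

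## 1 Introduction

Suppose that a group of $n$ agents owns $p$ distinct objects and that each agent can use at most one. Clarke's mechanism assigns the objects efficiently and is dominant strategy incentive compatible (DSIC). It also collects money, and without a seller this money is lost to the group. A *redistribution mechanism* runs Clarke's mechanism and then pays each agent a *rebate* that depends only on the other agents' bids. It is a Groves mechanism, so it remains DSIC and allocatively efficient.

We would like such a mechanism to have the following properties.

1. Feasibility: the rebates never add up to more than the Clarke payments.
2. Individual rationality (IR): no agent has negative utility. Equivalently, no rebate is negative.
3. Small *waste*, which is the worst case fraction of the Clarke payments that is not returned.
4. Tractability: the rebates can be computed in polynomial time.

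For identical objects all four are available, since the optimal rebate is a linear function of the sorted bids [13,18]. Gujar and Narahari [8] looked for an equally simple rule for heterogeneous objects. They proved that deterministic, anonymous linear rebates return nothing in the worst case. Here *anonymous* means that agents with equal bids get equal rebates. An optimal non-linear rule was found later [9,11], but it averages the Clarke payments over exponentially many subsets of the agents.

This leaves open whether any tractable rule can do about as well for heterogeneous objects as the linear rule does for identical ones. The assignment and the Clarke payments are easy to compute, so any difficulty comes from balancing the budget. We show that the answer depends on anonymity.

### 1.1 Relevant Work

Efficient DSIC mechanisms cannot in general balance the budget [7]. Balance can be restored by excluding one agent and giving him all the money [5,7], at some cost in allocative efficiency. Bailey [2] and Cavallo [3] proposed rebates that keep the efficient allocation. Moulin [18] and Guo and Conitzer [13] found the worst case optimal rebates for identical objects.

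For heterogeneous objects, Gujar and Narahari [8] showed that Bailey's rebates waste at most $2p/n$, and Guo [10] obtained guarantees for gross substitutes valuations. Gujar and Narahari [9] proposed the HETERO mechanism and conjectured that it is worst case optimal. Guo [11] proved the conjecture. We know of no earlier polynomial time deterministic mechanism whose waste is below every inverse polynomial when $p$ grows polynomially with $n$.

Anonymity is usually assumed without loss of generality [9,12,14], since averaging a mechanism over all orderings of the agents does not hurt its worst case. That argument ignores running time. A related effect is known for serial dictatorship, whose average over all orderings is #P-hard to compute [1]. Our hardness result applies to every anonymous mechanism with a given guarantee.

We use several known ideas. Describing an optimum by a small set and its violators is standard in geometric optimization [6]. Correcting the error of a rebate, then the error of the correction, and so on, underlies the optimal rebates of [13,18] and the public project mechanism of [12]. The gadget in Lemma 3 is due to Stockmeyer (see [17]). The main new idea is to let the identities of the agents who receive the corrections encode the information needed to find those corrections.

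### 1.2 Contributions and Outline

All our mechanisms are deterministic, and all guarantees hold at every bid profile. Fix $\delta\in(0,1)$.

- For $p\ge n^\delta$, we prove an impossibility theorem for anonymous, feasible DSIC mechanisms, whether or not they are Groves mechanisms. Leaving the agents a $1-2^{-n^\delta}$ fraction of the optimal welfare is #P-hard. Under the Exponential Time Hypothesis (ETH), leaving them a $1-n^{-\omega(1)}$ fraction is impossible in polynomial time.
- For every integer $L\ge1$, we construct a non-anonymous, feasible, IR redistribution mechanism with running time $n^{O(L)}$, up to a polynomial in the length of the bids, and waste at most
$$2^{-n+O(L^2p^{1+1/L}\log n)}.$$
For $p\le n^{1-\delta}$, this gives polynomial time and the asymptotically optimal exponent.
- For $p\le n^{1-\delta}$, anonymous polynomial time mechanisms can reach any fixed inverse polynomial waste. So the ETH bound has the right form.

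Section 2 gives notation and background. Section 3 proves the impossibility theorem. Section 4 constructs the main mechanism, Section 5 treats anonymous mechanisms, and Section 6 concludes. Appendix A proves some standard facts about assignments.

## 2 Preliminaries and Notation

**Table 1.** Notation

| | |
|---|---|
| $N$ | Set of agents, $\{1,\dots,n\}$ |
| $p,\ m$ | Number of objects, and $m=p+1$ |
| $b_{ij}\ge0$ | Bid of agent $i$ for object $j$ |
| $S+i,\ S-i$ | $S\cup\{i\}$ and $S\setminus\{i\}$ |
| $W(S)$ | Largest value of an assignment of the objects to agents in $S$ |
| $W_j^+(S)$ | The same, when a second copy of object $j$ is available |
| $g_j(S)$ | Price of object $j$ in $S$, equal to $W_j^+(S)-W(S)$ |
| $t$ | Total Clarke payment |
| $r_i$ | Rebate to agent $i$ |

A feasible, IR redistribution mechanism has waste at most $\varepsilon$ if $t-\sum_i r_i\le\varepsilon t$ at every profile. In the terminology of [8], its efficiency is at least $1-\varepsilon$. Statements about running time refer to rational bids and payments written in binary.

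### 2.1 Optimal Worst Case Redistribution

**Theorem 1 ([13,18], [11]).** *For $n>p+1$, the least waste of a feasible, IR redistribution mechanism is*
$$\varepsilon^*=\binom{n-1}{p}\Big/\sum_{x=p}^{n-1}\binom{n-1}{x}.$$
*It is attained by the anonymous mechanism HETERO.*

We always have $\varepsilon^*\ge2^{-(n-1)}$. If $p\le(\frac12-\delta)n$ then $\varepsilon^*=2^{-\Omega(n)}$, and if $p=o(n)$ then $\varepsilon^*=2^{-(1-o(1))n}$.

### 2.2 Prices and Winners

Fix an object $j$. Consider the market with the $m$ *items* $0,1,\dots,p$, where item $0$ is a second copy of $j$. To break ties, replace the bid $b_{ia}$ by the pair $\tilde b_{ia}=(b_{ia},2^{im+a})$. Pairs are added coordinatewise and compared lexicographically. All comparisons of bids for items use these pairs.

Distinct matchings now have distinct values. If $|S|\ge m$, the optimal matching for $S$ is unique and assigns all the items. Let $B(S)$ be its set of $m$ winners. It can be computed in polynomial time. When $j$ is fixed we write $g$ for $g_j$.

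The following facts are classical [16,19]. Proofs are in Appendix A.

**Lemma 1.** *Let $T\subseteq S\subseteq N$.*

1. $t=\sum_j g_j(N)$.
2. $0\le g(T)\le g(S)$.
3. *If $|T|\ge m$, then $B(S)\cap T\subseteq B(T)$. That is, a loser stays a loser when agents are added.*
4. *If $|S|\ge m$ and $B(S)\subseteq T$, then $B(T)=B(S)$ and $g(T)=g(S)$.*

## 3 Impossibility of Fast Anonymous Redistribution with Very Small Waste

In this section a mechanism is any deterministic DSIC rule for assigning objects and charging payments. It need not be allocatively efficient or IR. It is feasible if the payments sum to at least zero, and anonymous if agents with equal bids get equal utilities. For redistribution mechanisms these definitions agree with the earlier ones.

A feasible mechanism has *loss* at most $\varepsilon$ if the agents' total utility is always at least $(1-\varepsilon)W(N)$. Since $t\le W(N)$, waste at most $\varepsilon$ implies loss at most $\varepsilon$.

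We first show that small loss almost determines the utility of an agent who bids zero. Write $[M]=\{1,\dots,M\}$. For a real function $f$ on the subsets of $[M]$, define
$$(\mathcal Df)(T)=\sum_{i\in T}\big(f(T)-f(T-i)\big).$$
In the maximum norm, $\|\mathcal D\|\le2M$. So for $n\ge4M$ the operator $n-\mathcal D$ has an inverse of norm at most $2/n$. Put
$$\Gamma_n(f)=\big((n-\mathcal D)^{-1}f\big)([M])=\sum_{d\ge0}\frac{(\mathcal D^df)([M])}{n^{d+1}}.\tag{1}$$

**Lemma 2.** *Consider an anonymous, feasible mechanism with loss at most $\varepsilon\in(0,1]$. Let $n\ge4M$. Suppose that agents $1,\dots,M$ bid in $[0,2]^p$ and all others bid zero. If $u$ is the utility of agent $n$, then*
$$\Big|\frac{W([M])-u}{n-1}-\Gamma_n(W)\Big|\le2\sqrt\varepsilon .$$

**Proof:** For $T\subseteq[M]$, let $b^T$ be the profile in which the agents in $T$ keep their bids and all others bid zero. Let $u(T)$ be the common utility of the zero bidders in $b^T$.

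Fix $i\in T$, and give him the type $sb_i$ for $s\in[0,1]$, keeping the rest of $b^T$ fixed. Let $U(s)$ be his utility, $w(s)$ the optimal welfare, and $x(s)\in[0,2]$ the value under $b_i$ of what he receives. By feasibility, the value of the chosen assignment is at least the total utility. So it is within $\eta=2M\varepsilon$ of $w(s)$. This fact and DSIC give
$$w(s')\ge w(s)-\eta+(s'-s)x(s),\qquad U(s')\ge U(s)+(s'-s)x(s).$$

Let $R=\lceil\varepsilon^{-1/2}\rceil$. Apply both inequalities in both directions to $s$ and $s+1/R$. The increments of $U$ and $w$ over this interval differ by at most $(x(s+1/R)-x(s))/R+\eta$. Summing over the $R$ intervals, their increments over $[0,1]$ differ by at most $2/R+R\eta\le6M\sqrt\varepsilon$.

Since $U(0)=u(T-i)$, the utility of $i$ in $b^T$ is within $6M\sqrt\varepsilon$ of $u(T-i)+W(T)-W(T-i)$. The total utility in $b^T$ is within $\eta$ of $W(T)$. Adding over all agents therefore gives
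$$\|(n-\mathcal D)u+\mathcal DW-W\|\le8M^2\sqrt\varepsilon .$$
Hence $f=(W-u)/(n-1)$ satisfies $\|(n-\mathcal D)f-W\|\le8M^2\sqrt\varepsilon/(n-1)$. Apply $(n-\mathcal D)^{-1}$ and use $16M^2\le n^2$. ∎

For $\kappa\ge4$, put $c=\binom\kappa2$. Given a simple graph, add $c-\kappa-1$ *spare* points. An edge may be matched to either of its endpoints or to any spare point.

**Lemma 3.** *A set of at most $c$ edges can be matched to distinct points, unless it is the edge set of a $\kappa$-clique. In that case a largest matching has size $c-1$.*

**Proof:** Hall's condition for $y$ edges spanning $x$ vertices is $y-x\le c-\kappa-1$. It holds if $x>\kappa$, since $y\le c$. It holds if $2\le x<\kappa$, since $\binom x2-x\le c-2(\kappa-1)$. For $x=\kappa$ it fails only when $y=c$, and then it fails by one. ∎

We use two known facts. Counting the $\kappa$-cliques of a graph, with $\kappa$ part of the input, is #P-hard [20]. Under ETH, for every constant $C'$ there is a fixed $\kappa\ge4$ for which the existence of a $\kappa$-clique in a graph $G$ cannot be decided in time $O(|G|^{C'})$ [4,15].

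**Theorem 2.** *Fix $\delta\in(0,1)$ and a polynomial time computable function $p(n)$ with $n^\delta\le p(n)<n$ for all large $n$. Consider a family of deterministic, DSIC, feasible, anonymous mechanisms for $n$ agents and $p(n)$ objects.*

1. *If the loss is at most $2^{-n^\delta}$ for all large $n$, then computing the payments is #P-hard, even on bids in $\{0,1\}$.*
2. *Assume ETH. For every $C$ there is a $K$, independent of the family, with the following property. If the family runs in time $O(n^C)$ on bids in $\{0,1,2\}$, then its loss exceeds $n^{-K}$ for infinitely many $n$.*

**Proof:** The utility of a zero bidder is minus his payment. So by Lemma 2, one run of the mechanism gives $\Gamma_n(W)$ to within $2\sqrt\varepsilon$.

*Part 1.* Given a graph with $M$ edges, make the edges agents, and make the vertices and spare points objects. An edge bids $1$ for each point to which it may be matched. All other bids are zero. By Lemma 3, the number of $\kappa$-cliques is
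$$c\binom Mc-\sum_{T\subseteq[M],\,|T|=c}W(T).\tag{2}$$

By Möbius inversion, $W(T)=\sum_{X\subseteq T}\mu(X)$ for integers $\mu(X)$. Put $\mu_x=\sum_{|X|=x}\mu(X)$. The sum in (2) equals $\sum_{x\le c}\mu_x\binom{M-x}{c-x}$, so it suffices to find the numbers $\mu_x$.

The function $T\mapsto\mathbf 1[X\subseteq T]$ is an eigenfunction of $\mathcal D$ with eigenvalue $|X|$. Hence $\Gamma_n(W)=\sum_x\mu_x/(n-x)$, and
$$\Pi(n)=\Gamma_n(W)\prod_{x=0}^M(n-x)$$
is an integer polynomial in $n$ of degree at most $M$.

Once $n$ exceeds a suitable polynomial in the size of the graph, there are enough objects and $2n^{M+1}\sqrt\varepsilon<1/2$. Rounding then gives $\Pi(n)$ exactly. We interpolate $\Pi$ from $M+1$ values of $n$ and obtain $\mu_x=\Pi(x)/\prod_{y\ne x}(x-y)$.

*Part 2.* Fix $\kappa\ge4$, put $R=c+1$, and suppose that the loss is at most $n^{-5R}$ for all large $n$. We show how to detect a $\kappa$-clique in a graph $G$ with at least one edge.

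Form a graph $G'$ on the pairs $(v,\alpha)$, where $v$ is a vertex of $G$ and $1\le\alpha\le\kappa$. Join $(v,\alpha)$ to $(v',\alpha')$ if $vv'$ is an edge and $\alpha\ne\alpha'$. The edges fall into $c$ classes according to $\{\alpha,\alpha'\}$, and a $\kappa$-clique has one edge in each class. The number $Y$ of $\kappa$-cliques in $G'$ is positive exactly when $G$ has one.

This time the objects are the edges of $G'$. For each set $I$ of classes, define a profile as follows.

- Each edge has a *holder*, who bids $2$ for it.
- Each vertex and each spare point is a *seeker*. It bids $1$ for the edges that may be matched to it and whose class is in $I$.
- All other bids are zero.

Let $M$ be the number of holders and seekers, and let $W_I$ be the welfare function. In an optimal assignment every holder who is present gets his edge. The seekers who are present are matched to the remaining edges. Put
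$$\Phi=\sum_I(-1)^{c-|I|}W_I .$$

<u>Observation 1:</u> Let $X\subseteq[M]$. If $X$ contains no holder from some class, then $W_I([M]\setminus X)$ does not depend on whether that class is in $I$. So $\Phi([M]\setminus X)=0$.

If $X$ consists of exactly one holder from each class, Lemma 3 shows that $W_I([M]\setminus X)$ is a constant plus $|I|$, with one exception. It is smaller by one when $I$ contains all classes and the edges of $X$ form a clique. So $\Phi([M]\setminus X)$ is $-1$ if these edges form a clique, and $0$ otherwise.

<u>Observation 2:</u> The number $(\mathcal D^d\Phi)([M])$ is a linear combination of the values $\Phi([M]\setminus X)$ with $|X|\le d$. Those with $|X|=d$ have coefficient $(-1)^dd!$. So the terms of (1) with $d<c$ vanish, and
$$n^R\,\Gamma_n(\Phi)=\sum_{d\ge0}\gamma_dn^{-d},\qquad\gamma_0=(-1)^{c+1}c!\,Y,\qquad|\gamma_d|\le2^c(2M)^{R+d}.$$

<u>Observation 3:</u> For $z=1,\dots,R$, let $\omega_z=(-1)^{R-z}\binom Rz z^R/R!$. The formula for $R$-th finite differences gives $\sum_z\omega_z=1$ and $\sum_z\omega_zz^{-d}=0$ for $1\le d<R$. Also $\sum_z|\omega_z|\le6^R$. With $n_0=400M^{\lceil2/\delta\rceil}$, we get
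$$\Big|\sum_z\omega_z(zn_0)^R\,\Gamma_{zn_0}(\Phi)-\gamma_0\Big|\le\Big(\frac{48M^2}{n_0}\Big)^R<\frac14 .\tag{3}$$

Now run the mechanism with $n=zn_0$ agents, for every $z$ and every $I$. There are enough objects, since $n_0^\delta\ge M$. By Lemma 2 we obtain the sum in (3) with error at most $(12Rn_0)^Rn_0^{-5R/2}<1/4$. Rounding gives $\gamma_0$, and hence $Y$.

For fixed $\kappa$ the number of runs is constant and $M=O(|G|^2)$. So the total time is $O(|G|^{C'})$, with $C'$ independent of $\kappa$ and of the family. Choose a $\kappa$ for which ETH excludes this running time, and put $K=5R$. ∎

**Corollary 1.** *If in addition $p(n)\le(\frac12-\delta)n$, then every deterministic, anonymous, worst case optimal redistribution mechanism is #P-hard to compute. In particular, this holds for HETERO.*

This follows from Theorem 1 and part 1 of Theorem 2. Two ways around the impossibility remain.

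1. Give up anonymity. Section 4 shows that the optimal exponent can then be reached when $p\le n^{1-\delta}$.
2. Accept inverse polynomial waste. Section 5 shows that this is compatible with anonymity in the same range.

## 4 A Fast Redistribution Mechanism with Exponentially Small Waste

We redistribute the price of each object separately. The price is determined by a small set of agents, which we call the core. So we try to pay it to one agent outside the core, using only the others' bids. This goes wrong only if his own bid would have changed the core. We cancel that error by charging a second agent, cancel the resulting error by paying a third, and so on.

At a given profile, the corrections that are due may come from any of exponentially many possible cores. The difficulty is to find them. We choose each agent in the chain so that his identity records where his predecessor stands in the bids, together with one bit of the core. A chain can then be read backwards from its end. Once it has spelled out the whole core, we spread the remaining error over almost all the other agents.

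### 4.1 The Proposed Mechanism

Fix an integer $L\ge1$ and put
$$\lambda=\lceil\log_2n\rceil,\qquad k=4Lm\lambda+1,\qquad h=8L\lambda\lceil m^{1/L}\rceil,$$
$$q=24(m+k+mh),\qquad\Delta=529\,L^2\lambda\,m^{1+1/L}.$$
Then $Lq+m\le\Delta$. If $n\le\Delta$, all rebates are zero. From now on assume $n>\Delta$.

Arrange the agents on a circle. An *offset* is one of the $n$ starting points. It determines $L$ consecutive blocks $Q_1,\dots,Q_L$ of $q$ agents each, which we call *levels*. Let $Q$ be their union. Until the end of Step 4, fix an object $j$ and an offset.

<u>Step 1: Cores and challengers.</u> For a set $S$ with at least $m$ agents in each level, define
$$\operatorname{core}(S)=B(S)\cup\bigcup_{\ell=1}^LB(S\cap Q_\ell).$$
By Lemma 1(3), $\operatorname{core}(S)\cap Q_\ell=B(S\cap Q_\ell)$. A set $C$ is a *core* if $\operatorname{core}(C)=C$. This depends only on the bids of $C$. By Lemma 1(4), $\operatorname{core}(S)$ is a core and $g(\operatorname{core}(S))=g(S)$.

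For a core $C$, write $Z_\ell=C\cap Q_\ell$, so that $|Z_\ell|=m$. An agent $s\notin C$ is a *challenger* of $C$ if either

- $s\in Q_\ell$ and $s\in B(Z_\ell+s)$, for some $\ell$, or
- $s\notin Q$ and $s\in B(C+s)$.

This depends only on the bids of $C+s$. Let $V(C)$ be the set of challengers.

**Lemma 4.** *Let $C$ be a core and $S\supseteq C$. Then $\operatorname{core}(S)=C$ if and only if $S\cap V(C)=\emptyset$.*

**Proof:** Suppose $\operatorname{core}(S)=C$, and let $s\in S\setminus C$. Lemma 1(4) gives $B(C+s)=B(S)$, and it gives $B(Z_\ell+s)=Z_\ell$ if $s\in Q_\ell$. So $s$ is not a challenger.

Conversely, suppose $S$ contains no challenger. Lemma 1(3) gives $B(S)\subseteq C$ and $B(S\cap Q_\ell)\subseteq Z_\ell$. By Lemma 1(4), $\operatorname{core}(S)=\operatorname{core}(C)=C$. ∎

<u>Step 2: Addresses.</u> A *dictionary* $w$ is a finite sequence of items. For $A\subseteq Q_\ell$ with $|A|\ge m+h|w|$, form a list as follows. Begin with $B(A)$, in order of index. Then, for each letter $a$ of $w$ in turn, append the $h$ highest unlisted bidders on $a$ in $A$, one at a time. The unlisted members of $A$ are the *leftover*.

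An *address* has one of two forms.

- A number in $\{1,\dots,m+k\}$. It designates the agent at that position in the list.
- A pair $(a,\rho)$, with $a$ an item and $1\le\rho\le h$. It designates the $\rho$-th highest bidder on $a$ in the leftover.

There are $m+k+mh$ addresses. Looking up an address in $(A,w)$ requires no knowledge of any core.

Now fix a core $C$. Let $\tilde W$ be the optimal tie-broken value for $Z_\ell$, and let $\tilde W_{-a}$ be that value when item $a$ is removed. Call $s\in Q_\ell$ *high on* $a$ if $\tilde b_{sa}\ge\tilde W-\tilde W_{-a}$. We note three properties.

- Agents who are high on $a$ outbid on $a$ all agents of $Q_\ell$ who are not.
- Each member of $Z_\ell$ is high on the item he wins in $Z_\ell$.
- An agent $s\in Q_\ell\setminus Z_\ell$ is high on some item exactly when he is a challenger. Indeed, the best matching for $Z_\ell+s$ that gives him $a$ has value $\tilde b_{sa}+\tilde W_{-a}$, and this cannot equal $\tilde W$.

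Call $(A,w)$ *sound* if all of the following hold.

- $Z_\ell\subseteq A$, and every member of $A$ is high on some item.
- Every agent appended for a letter $a$ is high on $a$.
- For each item, at most $h$ leftover agents are high on it.

Call $(A,w)$ *slack* if the last condition holds with $h-1$ in place of $h$. The set $Z_\ell$ with the empty dictionary is slack.

**Lemma 5.**

1. *Let $(A,w)$ be slack, and let $s\in Q_\ell\setminus A$ be a challenger. Then $(A+s,w)$ is sound. If $h$ of its leftover agents are high on an item $a$, then $(A+s,wa)$ is slack.*
2. *Let $(A,w)$ be sound, with $|A|\le m+k$, and let $s\in A$. From $Z_\ell$, $w$ and the bids of $A$, one can compute an address that designates $s$ in $(T,w)$ whenever $A\subseteq T\subseteq Q_\ell$ and $T\setminus A$ contains no challenger.*

**Proof:** (1) Build the lists of $(A,w)$ and $(A+s,w)$ side by side. By Lemma 1(3), after the winners are listed, the second unlisted set is the first together with one extra agent. This remains true after the highest bidder on an item is removed from each set. Moreover, the agent removed from the larger set bids at least as much as the one removed from the smaller set, so he is also high on that item.

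Thus the new leftover is the old leftover together with one agent $x$, and $(A+s,w)$ is sound. If $h$ leftover agents are high on $a$, then $x$ is among them. The letter $a$ lists exactly these $h$ agents, and what remains is a subset of the old leftover.

(2) If $s$ is listed, use his position. Otherwise use the least item on which he is high, together with his rank on it in the leftover. This rank is at most $h$.

Each $x\in T\setminus A$ loses in $Z_\ell+x$. So $B(T)=B(A)$ by Lemma 1(3) and 1(4). Also, $x$ is high on no item. He therefore outbids neither an agent appended for a letter, on that letter, nor $s$ on the chosen item. The list and the rank are unchanged. ∎

<u>Step 3: The walk.</u> A *memo* consists of two bits and an address. A *label* is a triple $(\xi,\beta,\text{memo})$ with $\xi\in\{0,1,2\}$ and $\beta\in\{0,1\}$. There are exactly $q$ labels. In each level, give the labels to the agents in a fixed order.

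For each core $C$ we define a random process, the *walk* of $C$. Its probabilities serve only as weights, and the mechanism itself tosses no coins. Level $\ell$ keeps a set $A_\ell$, a dictionary $w_\ell$ and a memo. Initially these are $Z_\ell$, the empty dictionary and a fixed default memo. The walk uses two procedures.

**SEND**$(\ell,\beta)$. Draw $\xi$ uniformly from $\{0,1,2\}$. Call PROBE$(\ell,s)$, where $s$ is the agent of $Q_\ell$ whose label consists of $\xi$, the *data bit* $\beta$, and the current memo of level $\ell$.

**PROBE**$(\ell,s)$.

1. Call $s$ *fresh* if $s\notin A_\ell$. If $s$ is fresh and is not a challenger, the whole walk aborts. Otherwise put $s$ in $A_\ell$.
2. Compute the address of $s$ in $(A_\ell,w_\ell)$, as in Lemma 5(2).
3. If some item has $h$ leftover agents high on it, append the least such item $a$ to $w_\ell$.
4. Set the memo of level $\ell$ to record whether $s$ was fresh, whether $w_\ell$ grew, and the address from line 2.
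5. If $w_\ell$ grew, call SEND$(\ell+1,\beta)$ for each of the $\lambda$ binary digits $\beta$ of $a$.

The walk begins by probing a uniformly random agent of $Q_1$. It then sends on level $1$ a description of $C$ in $k-1=4Lm\lambda$ bits. The description lists the at most $(L+1)m$ members of $C$ in order, in $\lambda$ bits each, repeating the last one as needed.

We check that the walk is well defined. By Lemma 5(1), $(A_\ell,w_\ell)$ is slack before each probe on level $\ell$, and sound in line 2. Let $k_\ell$ be the number of probes on level $\ell$. Each letter lists $h$ losers, so $h|w_\ell|\le|A_\ell|-m\le k_\ell$. Hence $k_1\le k$ and $k_{\ell+1}\le k_\ell\lambda/h$. It follows that $|A_\ell|\le m+k$ for every $\ell$, and that
$$k_L\le k\,m^{-(L-1)/L}\le5L\lambda\,m^{1/L}<h .$$
So $w_L$ stays empty, and no level $L+1$ is ever needed.

A *trail* of $C$ is a non-empty sequence $\sigma$ of agents that occurs, with positive probability, as the first probes of the walk. If it has length $\tau$, this probability is
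$$\pi(\sigma)=q^{-1}3^{-(\tau-1)}.$$
Whether $\sigma$ is a trail depends only on the bids of $C$ and of the first $\tau-1$ agents probed. Let $F(\sigma)$ be the set of agents who are fresh at some probe of $\sigma$. The trail is *complete* if the walk ends with it without aborting.

<u>Step 4: The rebates.</u> The *pool* of a core $C$ is $P(C)=N\setminus(Q\cup C)$. It has at least $n-\Delta$ agents. For integers $M\ge1$, $f\ge0$ and $0\le y<M$, put
$$\varphi_{M,f}(y)=\frac{(-1)^{y+f}\,2^{1-M}}{M\binom{M-1}{y}}\sum_{\substack{x>y\\x\equiv f\ (\mathrm{mod}\ 2)}}\binom Mx .$$
These numbers lie in $[-1,1]$. They are of the kind used for a single object in [13,18]. For $0\le y\le M$ they satisfy
$$(M-y)\varphi_{M,f}(y)+y\,\varphi_{M,f}(y-1)=(-1)^f\,\mathbf 1[y=0]-2^{1-M}\,\mathbf 1[y+f\text{ even}],\tag{4}$$
where terms with a zero coefficient are omitted. To verify (4), multiply by $\binom My$ and use $(M-y)\binom My=M\binom{M-1}y$ and $y\binom My=M\binom{M-1}{y-1}$. For $y\ge1$ the two sums cancel except for the term $x=y$. For $y=0$, use the fact that the binomial coefficients of either parity sum to $2^{M-1}$.

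Agent $i$ receives an *entry* from each pair $(C,\sigma)$, with $\sigma$ a trail of the core $C$, that is of one of two types.

- **Type 1.** The last probe of $\sigma$ is $i$, he is fresh at that probe, and $V(C)-i=F(\sigma)-i$. The entry is
$$(-1)^{|F(\sigma)|-1}\,\pi(\sigma)\,g(C).$$
- **Type 2.** The trail $\sigma$ is complete, $V(C)\setminus P(C)=F(\sigma)$, and $i\in P(C)$. With $y$ the number of challengers in $P(C)-i$, the entry is
$$\varphi_{|P(C)|,|F(\sigma)|}(y)\,\pi(\sigma)\,g(C).$$

The rebate $r_i$ is the sum of the entries of $i$, averaged over the $n$ offsets and summed over the $p$ objects. We call the resulting mechanism TRAIL$(L)$.

In both types $i\notin C$, and neither the conditions nor the amounts involve the bid of $i$. So TRAIL$(L)$ is a Groves mechanism.

### 4.2 Analysis of the Mechanism

Fix an object and an offset again. The *key* of a trail records the number of probes on each level. For each level that has a probe, it also records the last agent probed there, whether he was fresh, and the length of the dictionary just before that probe. There are at most $(1+2k^2q)^L\le n^{3L}$ keys.

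**Lemma 6.** *At any bid profile, each key belongs to at most one pair $(C,\sigma)$ of each type. All the pairs of both types can be listed in time $n^{3L}$ times a polynomial in $n$ and the length of the bids.*

**Proof:** For pairs of either type, every challenger in $Q$ belongs to $F(\sigma)$. We recover the probes of $\sigma$ on levels $L,L-1,\dots,1$, in this order.

Consider level $\ell$, with probes $s_1,\dots,s_\nu$. Let $w^{(x)}$ be its dictionary just before probe $x$. Let $T_x$ be $Q_\ell$ without the agents who are fresh at probes $x+1,\dots,\nu$.

The key gives $\nu$, the agent $s_\nu$, and whether he was fresh. We have $T_\nu=Q_\ell$. If $\ell=L$, then $w^{(\nu)}$ is empty. Otherwise $w^{(\nu)}$ was sent in full on level $\ell+1$ before probe $\nu$. We read it from the data bits of that level, using the length given in the key.

Suppose we know $s_{x+1}$, whether he was fresh, $T_{x+1}$ and $w^{(x+1)}$. Then we know $T_x$. The label of $s_{x+1}$ contains the memo written at probe $x$. This tells us whether $s_x$ was fresh, and whether to delete the last letter of $w^{(x+1)}$ to obtain $w^{(x)}$. It also gives the address of $s_x$.

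Let $A$ be the value of $A_\ell$ when that address was computed. Then $A\subseteq T_x$. Every challenger in $Q_\ell\setminus A$ is fresh at a later probe, so $T_x\setminus A$ contains no challenger. By Lemma 5(2), looking up the address in $(T_x,w^{(x)})$ gives $s_x$.

This recovers the probes on every level, and hence $F(\sigma)$. For a pair of Type 1, Lemma 4 gives $C=\operatorname{core}(N\setminus F(\sigma))$. For a pair of Type 2, the data bits of level $1$ describe $C$. Replaying the walk of $C$ then shows how the levels interleave, which determines $\sigma$.

To list the pairs, run this procedure for every key and both types. Discard failed runs and duplicates, and test each result against the definitions by replaying the walk. ∎

**Lemma 7.** *The entries of all the agents add up to $g(N)-E$, where*
$$E=\sum\pi(\sigma)\,g(C)\,2^{1-|P(C)|}$$
*and the sum is over the pairs $(C,\sigma)$ of Type 2 with $|V(C)|$ even.*

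**Proof:** Fix a core $C$, and write $V=V(C)$ and $P=P(C)$. The sum of the entries from $C$ is $g(C)$ times an expectation over runs of the walk.

Consider a run whose fresh agents are $i_1,\dots,i_f$, in this order. Put $F_x=\{i_1,\dots,i_x\}$. The Type 1 condition for $i_x$ is $V-i_x=F_{x-1}$. Its indicator is $\mathbf 1[V=F_{x-1}]+\mathbf 1[V=F_x]$. With the signs $(-1)^{x-1}$, these indicators telescope to
$$\mathbf 1[V=\emptyset]-(-1)^f\,\mathbf 1[V=F_f].\tag{5}$$

If the run aborts, then $i_f\notin V$. The last term of (5) is then zero, and the run has no Type 2 entries.

If the run is complete, apply (4) with $y=|V\cap P|$. Its Type 2 entries contribute
$$\mathbf 1[V\setminus P=F_f]\,\Big((-1)^f\,\mathbf 1[V\cap P=\emptyset]-2^{1-|P|}\,\mathbf 1[\,|V|\text{ even}\,]\Big).$$
The first part cancels the last term of (5).

Now take expectations, multiply by $g(C)$, and sum over all cores. By Lemma 4, the only core without challengers is $\operatorname{core}(N)$, and its price is $g(N)$. ∎

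We can now prove the main result.

**Theorem 3.** *For all $n>p\ge1$ and every integer $L\ge1$, TRAIL$(L)$ is a deterministic, feasible, individually rational Groves mechanism. Its waste is at most*
$$2^{-n+\Delta},\qquad\Delta=529\,L^2(p+1)^{1+1/L}\lceil\log_2n\rceil .$$
*It runs in time $n^{3L}$ times a fixed polynomial in $n$ and the length of the bids.*

**Proof:** The statement is trivial if $n\le\Delta$, so let $n>\Delta$. The running time follows from Lemma 6. Trails have length at most $Lk\le n$, so all the weights have polynomially many bits.

Put $\tau_0=4L\lambda$, which is less than both $k$ and $h$. Call a trail *long* if it has more than $\tau_0$ probes, and *short* otherwise. Every complete trail is long. By Lemma 6, for a fixed object and offset, the long pairs of either type have total weight
$$\sum\pi(\sigma)\le n^{3L}\,3^{-\tau_0}\le\frac1{2n}.\tag{6}$$

*Feasibility and waste.* In Lemma 7 we have $0\le g(C)\le g(N)$ and $|P(C)|\ge n-\Delta$. By (6),
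$$0\le E\le2^{-n+\Delta}g(N).$$
Average over the offsets and sum over the objects. Lemma 1(1) gives $0\le t-\sum_ir_i\le2^{-n+\Delta}\,t$.

*Individual rationality.* Fix an agent $i$ and an object. Every entry of $i$ has $i\notin C$, so $0\le g(C)\le g(N-i)$.

A short trail has fewer than $h$ probes. So it stays on level $1$ and its dictionary stays empty. It can therefore give $i$ an entry only under the $q$ offsets for which $i\in Q_1$.

Fix such an offset. The core $\operatorname{core}(N-i)$ and the trail $(i)$ give him the entry $g(N-i)/q$. The key of a short trail ending with $i$ as a fresh agent is determined by its length $\tau$. So by Lemma 6 he has at most one entry for each $\tau\le\tau_0$. His entries from short trails thus add up to at least
$$\frac{g(N-i)}q\Big(1-\sum_{\tau\ge2}3^{-(\tau-1)}\Big)=\frac{g(N-i)}{2q}.$$
Averaged over all $n$ offsets, they give him at least $g(N-i)/(2n)$.

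Under any one offset, $i$ has entries of only one type, according to whether he lies in $Q$. By (6), his entries from long trails add up to at least $-g(N-i)/(2n)$. Hence $r_i\ge0$. ∎

**Corollary 2.** *Fix $\delta\in(0,1)$. For $p\le n^{1-\delta}$, there is a deterministic, feasible, IR redistribution mechanism that runs in polynomial time and has waste $2^{-(1-o(1))n}=(\varepsilon^*)^{1-o(1)}$. For $p=o(n/\log^3n)$, the same waste is attainable in time $n^{O(\log(p+1))}$ times a polynomial in the length of the bids.*

**Proof:** For the first claim take $L=\lceil1/\delta\rceil$, so that $\Delta=O(n^{1-\delta^2}\log n)$. For the second take $L=\lceil\log_2(p+1)\rceil$, so that $\Delta=O(p\log^3n)$. In both cases $\Delta=o(n)$. Theorem 1 gives the matching lower bound. ∎

## 5 Anonymous Redistribution Mechanisms with Inverse Polynomial Waste

If we stop the corrections after a constant number of rounds, we can afford to spread each round evenly over the agents. The resulting mechanism is in the spirit of [10,11]. We include it to show that part 2 of Theorem 2 cannot hold with one exponent $K$ for all polynomial running times.

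**Proposition 1.** *Let $D\ge2$ be even and $n\ge3(m+D)$. Put $\theta=(m+D)/(n-m-D)$. There is a deterministic, anonymous, feasible, IR redistribution mechanism with waste at most $\theta^D$. It requires solving $n^{O(D)}$ assignment problems.*

**Proof:** Fix an object. For an $m$-set $Z$, say that $s\notin Z$ challenges $Z$ if $s\in B(Z+s)$. Let $G_d(S)$ be the sum of $g(Z)$ over the $m$-sets $Z\subseteq S$ that have exactly $d$ challengers in $S$. By Lemma 1, the only such set for $d=0$ is $B(S)$, so $G_0(S)=g(S)$ when $|S|\ge m$. Counting the ways to remove one agent gives
$$\sum_{i\in S}G_d(S-i)=(|S|-m-d)\,G_d(S)+(d+1)\,G_{d+1}(S).\tag{7}$$

Let $|S|\ge m+d$. By induction from (7), $G_d(S)$ is a symmetric linear combination of the values $g(S\setminus X)$ with $|X|\le d$. In particular, it does not depend on the tie-breaking rule. The same induction, with $g$ replaced by $1$, shows that $G_d(S)$ has $\binom{m+d-1}d$ terms (compare [6]). Therefore
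$$0\le G_d(S)\le\binom{m+d-1}d\,g(S).\tag{8}$$

For this object, give agent $i$ the amount
$$\sum_{d=0}^{D-1}(-1)^d\alpha_d\,G_d(N-i),\qquad\alpha_d=\frac{d!}{(n-m)(n-m-1)\cdots(n-m-d)} .$$
This is a symmetric function of the other agents' bids. By (8), term $d$ is at most $\theta^d$ times term $0$ in absolute value. Since $\theta\le1/2$, the amount is non-negative.

By (7), the sum over all agents telescopes to $g(N)-D\alpha_{D-1}G_D(N)$. By (8), the subtracted term lies between $0$ and $\theta^Dg(N)$. Summing over the objects completes the proof. ∎

For $p\le n^{1-\delta}$ and a fixed even $D>K/\delta$, this mechanism runs in polynomial time and has waste at most $n^{-K}$ for all large $n$.

## 6 Conclusion

We studied how much of the Clarke payments a deterministic mechanism can return in polynomial time when the objects are heterogeneous. For $n^\delta\le p\le n^{1-\delta}$, anonymous mechanisms can reach every fixed inverse polynomial waste. Under ETH they cannot do better, and the optimal ones are #P-hard. Without anonymity, polynomial time suffices for waste $2^{-(1-o(1))n}$, which matches the unrestricted optimum to first order in the exponent. Anonymity thus costs nothing when computation is free, but under ETH it costs an exponential factor in waste when computation must be efficient.

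The result is asymptotic. The constants in TRAIL are large, and it does not attain $\varepsilon^*$ exactly. We do not know whether some non-anonymous mechanism attains $\varepsilon^*$ in polynomial time. We also do not know whether waste $2^{-\Omega(n)}$ is possible in polynomial time when $p$ is a small constant fraction of $n$.

## A Proof of Lemma 1

The symmetric difference of two matchings consists of alternating paths and cycles. Exchanging the edges of one component gives two new matchings with the same total value.

**Part 1.** The total $t$ does not depend on how ties are broken, so take an efficient assignment that uses every object. Losers pay nothing. If $i$ wins $j$, he pays $b_{ij}+W(N-i)-W(N)$. It therefore suffices to show that $W_j^+(N)=b_{ij}+W(N-i)$. The inequality $\ge$ is clear.

For the converse, compare an optimal matching for $W_j^+(N)$ with the efficient assignment minus the edge $(i,j)$. The second matching uses neither copy of $j$. A path that starts at one copy enters items only by edges of the second matching, so it does not reach the other copy. The two copies thus lie on different paths, possibly trivial, and one of these avoids $i$.

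Exchange that path. Each new matching uses at most one copy of $j$, and the second still avoids $i$. Hence $W_j^+(N)+W(N)-b_{ij}\le W(N)+W(N-i)$.

**Part 2.** Clearly $g\ge0$. Compare optimal matchings for $W_j^+(T)$ and $W(S)$. Every agent on the path starting at item $0$ is entered by an edge of the first matching, and so lies in $T$. Exchanging this path gives $W_j^+(T)+W(S)\le W(T)+W_j^+(S)$.

**Part 3.** Suppose that $i\in T$ wins in $S$ but not in $T$. Consider the path starting at $i$ in the symmetric difference of the two optimal matchings. Every later agent on it is entered by an edge of the matching for $T$, so all its agents lie in $T$. Exchanging it gives a new matching for $T$ and a new matching for $S$ with the same total tie-broken value. This contradicts the uniqueness of the two optima.

**Part 4.** The optimal matching for $S$ is available in $T$. So $B(T)=B(S)$ and $W_j^+(T)=W_j^+(S)$. Since $W(T)\le W(S)$, we get $g(T)\ge g(S)$. Part 2 gives equality. ∎
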